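# Counting Visits: A Short Proof of the Closed-Set Learnability Theorem for Finite Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Niyogi and Berwick ([1], NB) model the Triggering Learning Algorithm of Gibson and Wexler ([2], GW) as a finite Markov chain. Their main theorem says that the target grammar is learnable if and only if it is the only absorbing state. As printed, this is false. The correct condition, which is classical, is that every closed set of states contains the target. We prove the corrected theorem from one observation: the wrong hypotheses with infinite expected number of visits, if there are any, form a closed set. The results are: (1) a proof in a few lines, valid for every finite chain with an absorbing target; (2) a counterexample to the printed wording for every number n ≥ 3 of parameters; (3) GW's convergence theorem, under their lower bound on the chance of correcting a parameter, with an explicit bound on the mean learning time; (4) the printed wording itself when n ≤ 2, and for NB's three variants of the algorithm with any n.

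## 1 Introduction: Learnability in the Triggering Model

GW [2] asked when a learner that adjusts one parameter at a time will find a target grammar from positive examples. NB [1] objected that GW's convergence proof adds up uncountably many null events, and proposed a Markov chain criterion in its place. Our aim is to prove the correct form of that criterion with as little machinery as possible. No proof below depends on a cited result.

We first recall the model. A *grammar*, or *state*, is a vector i ∈ {0,1}ⁿ, and it generates a language Lᵢ. Two states are *neighbors* if they differ in exactly one parameter. One state t is the target. Examples are drawn independently from a distribution P on Lₜ, and we write P(A) for P(A ∩ Lₜ). The Triggering Learning Algorithm (TLA) starts in some state and treats each example as follows.

- [Test] If the current grammar generates the example, keep that grammar.
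- [Single value] Otherwise, choose one of its n neighbors uniformly at random.
- [Greediness] Move to that neighbor if it generates the example, and otherwise stay put.

Let Xₘ be the state after m examples. The learner *converges*, in the sense of Gold [3], if Xₘ = t for all large m. The target is *learnable* if convergence has probability 1 from every starting state.

GW's sufficient condition is the following. They ask that the correction be caused by a local trigger, a restriction we do not need.

**Theorem 1 (GW).** *Suppose there is b > 0 such that, whenever the learner is in a wrong state, the next example makes it correct a wrongly set parameter with probability at least b. Then the target is learnable.*

We prove this, with a time bound, in Section 3.

### 1.1 The closed-set criterion

The sequence (Xₘ) is a Markov chain, with transition matrix T. There is an *arc* i → j if Tᵢⱼ > 0. A set of states is *closed* if it is nonempty and no arc leaves it. A state i is *absorbing* if {i} is closed. The target is absorbing because it generates every example.

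Theorem 2 of [1] asserts that the target is learnable exactly when it is the only absorbing state. This cannot be proved as it stands, because a learner can circulate forever among wrong states, none of them absorbing (Section 2). It becomes true when "absorbing state" is replaced by "minimal closed set". Every closed set contains a minimal one, so the corrected statement reads as follows.

**Theorem 2.** *Let t be an absorbing state of a finite Markov chain. Then t is learnable if and only if every closed set contains t. In that case the expected time to reach t is finite from every starting state.*

*Proof.* ⇒. A learner that starts in a closed set without t never reaches t.

⇐. Fix a starting state, and let

$$v(i)=\sum_{m\ge 0}\Pr[X_m=i]\ \in[0,\infty]$$

be the expected number of visits to i. Put B = {i ≠ t : v(i) = ∞}.

Take any arc i → j with i ∈ B. Its expected number of crossings is

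$$\sum_{m\ge0}\Pr[X_m=i,\ X_{m+1}=j]=v(i)\,T_{ij}=\infty .$$

Each crossing ends in a visit to j, so v(j) = ∞. The target can be entered at most once, so j ≠ t. Hence j ∈ B.

Thus no arc leaves B. Since t ∉ B, the hypothesis forces B to be empty. The number of times m with Xₘ ≠ t therefore has finite expectation $\sum_{i\ne t}v(i)$, and so it is finite with probability 1. ∎

The criterion itself is not new. It belongs to classical Markov chain theory, and NB use closed states in their later accounts [4, 5]. We know three standard proofs of the substantial direction.

1. *The block estimate* ([6, Theorem 11.3]; see [7, Section 2.1] for a matrix version). Choose a path to t from each state, and extract a common time horizon and a common success probability. Then restart the chain after each block of steps to obtain geometric decay by induction.
2. *Classification of states* [8, Chapter 1]. Develop recurrence and transience through return times and the strong Markov property, and show that every wrong state is transient.
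3. *The maximum principle* (as in [9]). Show that the probability of never converging is a harmonic function of the starting state. Then show that the states where it is largest form a closed set.

The third is the shortest, and on the page it is about as long as ours. It needs more, however. It applies the Markov property to an event involving the whole infinite future, compares all starting states, and uses the equality case of an averaging inequality. Finiteness of the mean time then takes a further argument.

Our proof has no paths, uniform constants, restarts, return times or extremal step. Its only probabilistic input, beyond summing nonnegative terms, is

$$\Pr[X_m=i,\ X_{m+1}=j]=\Pr[X_m=i]\,T_{ij}.$$

It therefore holds word for word for any process satisfying this identity, Markov or not. This is the sense in which it is simpler. The only infinite sums run over time, so NB's objection to GW does not arise.

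The ingredients are borrowed. Expected visit counts are the entries of the fundamental matrix [10], and are also known as occupation measures (see [11] for a recent use). That infinite counts spread along arcs is familiar from the second proof above, which is the closest to ours. Showing that an exceptional set is closed is the device of the third. What we add is to apply that device directly to the infinite counts. We know no source for this arrangement, although an argument so short may be folklore.

Theorem 2 also identifies NB's "problem states", the starting points from which convergence can fail. Call j *reachable* from i if a path of arcs, possibly empty, leads from i to j.

**Corollary 1.** *In the setting of Theorem 2, a learner started at s converges with probability 1 if and only if t is reachable from every state reachable from s.*

*Proof.* If some state reachable from s cannot reach t, the learner arrives there with positive probability and then fails. Otherwise, restrict the chain to the states reachable from s. A closed set contains everything reachable from its members, so every closed set of the restricted chain contains t. Apply Theorem 2. ∎

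## 2 Transition Probabilities and the Need for Closed Sets

One might hope that the special form of the TLA rescues the printed wording. It does not. The learner moves from i to a neighbor j exactly when the example lies in Lⱼ \ Lᵢ and j is the neighbor chosen. Thus, as in [1],

$$T_{ij}=\frac1n\,P(L_j\setminus L_i)\qquad\text{for neighbors } i,j, \tag{1}$$

and there are no other arcs between distinct states.

**Example.** Let n ≥ 3 and t = (0,…,0). Let Lₜ = {x, y}, with P uniform. The *weight* of a state is its number of 1's. Assign the target sentences as follows.

| Weight of i | Lᵢ ∩ Lₜ |
|---|---|
| 0 | {x, y} |
| 1 | ∅ |
| even, at least 2 | {x} |
| odd, at least 3 | {y} |

Give each non-target language one further sentence of its own. This makes the 2ⁿ languages distinct and nonempty, and it does not affect (1).

A state of weight 1 moves to t with probability 1/n. Since n ≥ 3, a state of weight at least 2 has a neighbor of weight at least 2. Their weights have opposite parity, so the learner moves to that neighbor with probability 1/(2n). Hence t is the only absorbing state.

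On the other hand, a state of weight 1 generates no example, so it cannot be entered from another state. The states of weight at least 2 therefore form a closed set. From each of these 2ⁿ − n − 1 states, the probability of convergence is zero.

The proof in [1] breaks at the step that infers, from the definition of an absorbing state, that the chain must arrive there. The definition says only that the chain cannot leave.

## 3 Convergence Times from the Same Count

Keeping the constants in the proof of Theorem 2 gives a time bound. We state it for the learner's distance from the target, which need not be a Markov chain.

**Theorem 3.** *Let (Dₘ) be a random sequence in {0, 1, …, d} that stays at 0 once it gets there. Suppose b > 0 and*

$$\Pr[D_m=k,\ D_{m+1}=k-1]\ \ge\ b\,\Pr[D_m=k]\qquad(m\ge0,\ 1\le k\le d).$$

*Then the first time τ at which the sequence equals 0 satisfies*

$$\mathbb E\,\tau\le b^{-1}+b^{-2}+\dots+b^{-d}.$$

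*Proof.* Put $u_k=\sum_m\Pr[D_m=k]$. The expected number of steps from k to k − 1 is at least $b\,u_k$. There is at most one step from 1 to 0, so $b\,u_1\le1$. For k ≥ 2, each such step ends in a visit to k − 1, so $b\,u_k\le u_{k-1}$. Hence $u_k\le b^{-k}$. Finally, $\mathbb E\,\tau=u_1+\dots+u_d$. ∎

*Proof of Theorem 1.* Let Dₘ be the number of wrongly set parameters of Xₘ, and take d = n. By Theorem 3, the expected number of examples before convergence is at most $b^{-1}+\dots+b^{-n}$. In particular, convergence has probability 1. ∎

Theorem 3 also applies to every chain that meets the criterion of Theorem 2. Take Dₘ to be the length of a shortest path of arcs from Xₘ to t, take d to be the largest such length over all states, and take b to be the smallest positive entry of T.

## 4 Variants for Which One Absorbing State Suffices

NB [1, Section 5] consider three further learners. Each keeps its grammar when that grammar generates the example. Otherwise it does one of the following:

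- **No greediness.** It moves to a uniformly chosen neighbor.
- **No single value constraint.** It chooses uniformly among all other states, and moves if the chosen state generates the example.
- **Neither constraint.** It moves to a uniformly chosen other state.

For these learners, and for the TLA in the spaces too small for our example, the printed statement is correct.

**Theorem 4.** *For each of the three variants with any n, and for the TLA with n ≤ 2, the target is learnable if and only if it is the only absorbing state.*

*Proof.* A second absorbing state is a closed set without t, so it prevents learnability.

Conversely, suppose t is the only absorbing state. Then P(Lᵢ) < 1 for every i ≠ t, since otherwise the learner would stay at i. By Theorem 2, it suffices to show that t is reachable from every such i.

In the second and third variants, i has an arc to t itself. In the first, i has an arc to every neighbor, and so to a state with one fewer wrong parameter. Repeating this step leads to t.

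For the TLA, (1) gives every neighbor of t an arc to t. When n ≤ 2, at most one wrong state is not a neighbor of t. That state is not absorbing, so it has an arc to one of its own neighbors, and these are neighbors of t. ∎

## 5 Conclusion and an Open Question

With closed sets in place of absorbing states, NB's learnability theorem follows from counting the crossings of a single arc. The same count gives GW's theorem with a bound on the mean learning time. Among the four learners considered, the change of wording is needed exactly when both constraints are imposed and n ≥ 3.

Our counterexample is artificial. We leave open whether linguistically motivated parameter spaces contain closed sets with no absorbing state. A search for local maxima alone would miss such traps.
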